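# The Price of a Fixed Kernel in Regularized Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether tuning the regularization parameter of a least squares support vector machine can replace choosing its kernel when nothing is known about the input distribution. For Sobolev kernels it cannot. Over-specifying the smoothness, which is harmless for bounded densities, costs a power of the sample size, and we determine this power. On the other hand, every sequence of continuous kernels on a compact metric space can be merged into one kernel. For *all* distributions, this kernel reproduces the approximation error of each member of the sequence, with an effective dimension that is larger only by a metric entropy factor. The factor is logarithmic for the usual kernels on a cube, and it cannot be improved in general. Finally, we construct one kernel on $[0,1]^d$ that attains the rate $n^{-2s/(2s+d)}$, without logarithms, for every Besov smoothness $s>d/2$ and every input distribution.

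## 1 Introduction

Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be drawn independently from a distribution $P$ on $X\times[-1,1]$ with marginal $P_X$ and regression function $f_P^*$. Writing $\mathcal R_P(f):=\mathbb E_P(y-f(x))^2$, we look for a function with small excess risk
$$\mathcal E_P(f):=\mathcal R_P(f)-\mathcal R_P(f_P^*)=\|f-f_P^*\|^2_{L_2(P_X)} .$$
For a kernel $k$ with reproducing kernel Hilbert space (RKHS) $H$, the least squares support vector machine (SVM) computes
$$f_{D,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2. \tag{1}$$
It predicts with $\widehat f_{D,\lambda}$, where the hat denotes clipping to $[-1,1]$.

The user thus has to choose both $k$ and $\lambda$. Steinwart, Hush, and Scovel [21] observed that the second choice can make up for the first. Suppose that $H$ is a Sobolev space $W^m$ and that $f_P^*$ lies only in the Besov space $B^s_{2,\infty}$, where $d/2<s<m$. If $P_X$ has a density bounded away from $0$ and $\infty$, then validating $\lambda$ still gives the optimal rate $n^{-2s/(2s+d)}$. They concluded that the smoothness may safely be over-specified, and that to this extent the SVM solves the problem of learning the kernel by itself.

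This observation has since been extended to stronger norms [8], rougher targets [24], fixed designs [23], and Gaussian kernels [7, 15]. As far as we know, all such rates for Sobolev or Besov targets require a bounded density, well-spread inputs, or additional integrability of the derivatives of $f_P^*$. The correctly specified kernel needs none of this, since for $f_P^*\in W^s$ it attains $n^{-2s/(2s+d)}$ under *every* marginal. We are therefore led to the following question.

*Can the regularization path of one fixed kernel do the work of several kernels for all distributions, and at what price?*

We first find that the smoothest kernel cannot do so. We determine the exact rate of an over-specified Sobolev kernel in terms of the concentration of $P_X$, and it is polynomially suboptimal already for a density proportional to $|x|^{-\gamma}$. Our main result shows that the answer is nevertheless positive in great generality. *Any* sequence of totally bounded kernels, on any input space, can be merged into one kernel. The price is a metric entropy factor in the effective dimension, and this price is sharp. For the worst-case rates on the Besov scale, we remove the price altogether. Of course, the same rates can be reached by validating over many kernels. The point here is that a single regularization path, fixed before $P$ and $n$ are known, already contains all of them.

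Our main tool is a low-rank substitute for a kernel that works for all marginals at once. Random features [3] and sketches [1] provide such substitutes with high probability for each *given* marginal or data set. To obtain uniformity, we start from a restricted isometry for sparse kernel expansions, in the spirit of [4, 10]. We then pass to general expansions by column subset selection [11] and Maurey's sampling argument, which was used for a similar transfer in [19]. The result on the Besov scale rests on Kashin's discovery [13, 9] that Kolmogorov widths in the supremum norm can be much smaller than linear widths. For RKHSs this gap is discussed in [20].

Section 2 presents and discusses the results. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 2 Results

Throughout, $X$ is a measurable space. Kernels are measurable, have separable RKHSs, and satisfy $\|k\|_\infty:=\sup_xk(x,x)<\infty$. The *rank* of a kernel is the dimension of its RKHS. We write $T_k$ for the integral operator of $k$ on $L_2(P_X)$ and $\mu_1\ge\mu_2\ge\dots$ for its eigenvalues. The approximation error function [21] and the effective dimension [5] are
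$$A_k(\lambda):=\inf_{f\in H}\big(\lambda\|f\|_H^2+\mathcal E_P(f)\big),\qquad \mathcal N_k(\lambda):=\sum_{i\ge1}\frac{\mu_i}{\mu_i+\lambda}.$$
These two quantities control the SVM without any further assumption. Indeed, Lemma 7 below gives
$$\mathbb E\,\mathcal E_P(\widehat f_{D,\lambda})\le A_k(\lambda)+\frac{8\,\mathcal N_k(\lambda)}{n}. \tag{2}$$

Let $\mathcal C_k(\varepsilon)$ be the smallest number of closed balls of radius $\varepsilon$ that cover $X$ in the pseudo-metric $d_k(x,x'):=\|k(x,\cdot)-k(x',\cdot)\|_H$. We call $k$ *totally bounded* if all these numbers are finite, which is the case for continuous kernels on compact metric spaces. We then put
$$h_k(\lambda):=\log_2\frac{2\,\mathcal C_k(\sqrt\lambda)}{\lambda},\qquad\lambda\in(0,1].$$
Finally, let $w_j:=2^{-2^j}$ for $j\ge0$. Our main theorem reads as follows.

**Theorem 1** *There is a universal constant $C$ with the following property. Let $k_1,k_2,\dots$ be totally bounded kernels on $X$ with $\|k_l\|_\infty\le1$. Then there is a kernel $k$ on $X$ such that for all $P$, all $l\ge1$, and all $\lambda\in(0,1]$, some $\lambda'\in\{w_1,w_2,\dots\}$ satisfies*
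$$A_k(\lambda')\le C\,A_{k_l}(\lambda),\qquad \mathcal N_k(\lambda')\le C\,l^2\,h_{k_l}(\lambda)\big(1+\mathcal N_{k_l}(\lambda)\big). \tag{3}$$
*The value $\lambda'$ depends on $P$ only through $P_X$. If $X$ is a topological space and all $k_l$ are continuous, then so is $k$.*

As in [21], the parameter can be found from the data. The *training validation SVM* computes (1) for $\lambda\in\{w_1,\dots,w_n\}$ on the first $\lceil n/2\rceil$ samples. It then returns a clipped solution $\widehat f_D$ with smallest empirical risk on the remaining samples.

**Corollary 2** *For the kernel of Theorem 1, all $P$, and all $n\ge2$, we have*
$$\mathbb E\,\mathcal E_P(\widehat f_D)\le C\inf_{l\ge1,\ \lambda\in(0,1]}\Big(A_{k_l}(\lambda)+l^2h_{k_l}(\lambda)\,\frac{1+\mathcal N_{k_l}(\lambda)}{n}\Big)+\frac{C\ln n}{n},$$
*where $C$ is a universal constant.*

For a Hölder continuous kernel $k_l$ on $[0,1]^d$ we have $h_{k_l}(\lambda)=O(\ln(2/\lambda))$. Hence every rate that (2) yields for $k_l$ with polynomially decreasing $\lambda$ is inherited by $k$, up to one factor $\ln n$. This includes rates that are fast because $P_X$ is low-dimensional, or because $k_l$ is additive or ignores some coordinates. For the Gaussian kernels of widths $2^{-l}$, the loss against the best width above $1/n$ is $O(\ln^3n)$. No relation between the $k_l$ is needed. For example, the sequence may list all computable continuous kernels on the cube, suitably normalized.

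For two kernels, the sum $k_1+k_2$ with $\lambda'=\lambda$ satisfies the first inequality in (3) and has effective dimension at most $2/\lambda$. The next theorem shows that, below this trivial bound, the entropy factor is necessary even for two kernels.

**Theorem 3** *For every $B\ge1$ there are $c>0$ and $L_0\geq 3$ such that the following holds. Let $Z_1,Z_2\subset X$ be disjoint sets of $L\ge L_0$ points each, and let $a\in(0,1]$. Let $k_1,k_2$ be kernels with*
$$k_l(z,z')=a^2\,\mathbf 1_{\{z=z'\in Z_l\}},\qquad z,z'\in Z_1\cup Z_2,$$
*and put $\lambda:=a^2/\ln L$. Let $k$ be a kernel and $\omega>0$ be such that for all $P$ and $l\in\{1,2\}$ some $\lambda'>0$ satisfies*
$$A_k(\lambda')\le B\,A_{k_l}(\lambda),\qquad\mathcal N_k(\lambda')\le\omega\,\big(1+\mathcal N_{k_l}(\lambda)\big).$$
*Then $\omega\ge c\ln L$.*

To compare this with (3), take $X=Z_1\cup Z_2$ and any $\lambda$ and $L$ with $\ln(1/\lambda)\le\ln L\le1/\lambda$. Then $h_{k_l}(\lambda)=O(\ln L)$, so the two theorems match throughout this range.

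The logarithm for Hölder continuous kernels is necessary, too. For each $j\ge1$ and $l\in\{1,2\}$, choose $2^j$ intervals of length $4^{-j}/2$ in $[0,1]$, all non-overlapping, and place a hat function $\varphi$ of height $4^{-j}$ on each. Let $k_l$ be the sum of the products $\varphi(x)\varphi(x')$ belonging to $l$. These two kernels are Lipschitz continuous. Applied to the midpoints of the intervals, Theorem 3 gives $\omega\ge c\ln(1/\lambda)$ along a sequence $\lambda\to0$. We stress that Theorem 3 concerns the inequalities (3). We do not claim that the risk itself must lose the full factor.

Let us now return to the setting of [21] and see why a new kernel is needed. Let $X=[0,1]^d$ and $H=W^m(X)$ for a real $m>d/2$. We allow any Hilbert norm equivalent to the usual one, so that Matérn kernels are included. Functions in $B^s_{2,\infty}(X)$, $s>d/2$, are identified with their continuous versions. We measure the concentration of $P_X$ by the condition
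$$P_X(Q)\le b\,\eta^{d-\gamma}\quad\text{for all cubes $Q\subset X$ of side $\eta$,} \tag{4}$$
where $b\geq1$ and $\gamma\in[0,d]$. For $\gamma=0$ this means a bounded density, while for $\gamma=d$ it is no restriction. Our lower bounds concern the best point on the path,
$$\mathcal E_D^*:=\inf_{\lambda>0}\mathcal E_P(\widehat f_{D,\lambda}).$$
They therefore hold for every data-dependent choice of $\lambda$. They also hold for all the penalties $\lambda\|f\|_H^q$ of [21], whose minimizers lie in the closure of the same path.

**Theorem 4** *Let $H=W^m(X)$, $d/2<s<m$, and $\gamma\in[0,d]$, and put*
$$p:=\frac d{2m},\qquad\beta:=\frac{2s-\gamma}{2m-\gamma}.$$

*i) If (4) holds and $f_P^*\in B^s_{2,\infty}(X)$, then $\lambda_n:=n^{-1/(\beta+p)}$ gives $\mathbb E\,\mathcal E_P(\widehat f_{D,\lambda_n})\le Cn^{-\frac\beta{\beta+p}}$. Here $C$ depends on $P$ only through $b$ and a bound on the Besov norm of $f_P^*$.*

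*ii) For $\gamma<d$ there are $c>0$ and a distribution $P$, with $f_P^*\in B^s_{2,\infty}(X)$ and with marginal density proportional to $|x|^{-\gamma}$, such that (4) holds and*
$$P^n\big(\mathcal E_D^*\ge c\,n^{-\frac\beta{\beta+p}}\big)\ge1/2$$
*for all large $n$. For $\gamma=d$ this bound holds with the same $f_P^*$ and a marginal depending on $n$.*

For $\gamma=0$ the exponent is $2s/(2s+d)$, as in [21]. For every $\gamma>0$, however, it strictly decreases in $m$, with limit $(2s-\gamma)/(2s-\gamma+d)$. For instance, if $d=s=1$ and $P_X$ is arbitrary, then $W^2$ has the rate $n^{-4/7}$ instead of $n^{-2/3}$. The next theorem shows that much milder singularities already destroy optimality, and that a rough kernel is not safe either.

**Theorem 5** *Let $H=W^m(X)$.*

*i) Let $d/2<s<m$. Let $\nu$ have a Lebesgue density that is bounded away from zero on some cube and is not essentially bounded. Then there is a constant $C$ such that, for every $R>0$ and all large $n$, some $P$ with $P_X=\nu$ and $\|f_P^*\|_{W^s}\le C$ satisfies $P^n(\mathcal E_D^*\ge R\,n^{-\frac{2s}{2s+d}})\ge1/2$.*

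*ii) There are $f\in C^\infty(X)$ and $c>0$ such that, for all large $n$, some $P$ with $f_P^*=f$ and marginal density at most $2^d$ satisfies $P^n(\mathcal E_D^*\ge c\,n^{-\frac{2m}{2m+d}})\ge1/2$.*

Among densities that are bounded below on some cube, over-specification is thus safe *if and only if* the density is bounded. Over all marginals, $m=s$ is the only order that is optimal for targets in $W^s(X)$. Adding two Sobolev kernels does not help, since the RKHS of the sum is the rougher space.

Corollary 2 repairs this up to a logarithm for countably many $s$. Our last result repairs it for all $s$ and with no logarithm.

**Theorem 6** *Let $X=[0,1]^d$.*

*i) For every $m>d/2$ there is a continuous kernel $k$ such that $\mu_i\le Ci^{-2m/d}$ for all marginals, and $A_k(\lambda)\le C\lambda^{s/m}$ for all $\lambda\in(0,1]$, all $s\in(d/2,m)$, and all $P$ with $f_P^*\in B^s_{2,\infty}(X)$.*

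*ii) There is a continuous kernel whose training validation SVM satisfies*
$$\mathbb E\,\mathcal E_P(\widehat f_D)\le C\,n^{-\frac{2s}{2s+d}}$$
*for all $s>d/2$, all $n\ge2$, and all $P$ with $f_P^*\in B^s_{2,\infty}(X)$. This kernel can be chosen to satisfy Theorem 1 and Corollary 2 as well, for any given sequence of continuous kernels.*

*The constants may depend on $d$, $m$, $s$, and a bound on the Besov norm of $f_P^*$, but not on $P_X$.*

Part *i)* says that the eigenvalue and approximation error bounds which $W^m(X)$ enjoys under the uniform distribution can hold for all marginals at once. The rate in part *ii)* is optimal in the worst case over marginals, because it is optimal for the uniform one [21]. A particular marginal may allow a faster rate, and for such rates we claim only what Corollary 2 gives. Finally, the kernels of Theorems 1 and 6 come from probabilistic existence arguments, and we make no claim about their numerical usefulness.

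## 3 Proofs of the Upper Bounds

In the following, $c$ and $C$ denote positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm of a vector. Solving the minimization problem that defines $A_k$ gives
$$A_k(\lambda)=\lambda\big\langle f_P^*,(T_k+\lambda)^{-1}f_P^*\big\rangle_{L_2(P_X)}. \tag{5}$$
Hence $A_k(\lambda)$ is non-decreasing in $\lambda$, it does not increase when a kernel is added to $k$, and $A_{wk}(w\lambda)=A_k(\lambda)$ for $w>0$. Moreover, if $k=k'+k''$ for kernels $k',k''$, and $k'$ has rank at most $r$, then Weyl's inequality yields
$$\sum_{i>r}\mu_i\le\|k''\|_\infty,\qquad\mathcal N_k(\lambda)\le r+\frac{\|k''\|_\infty}\lambda. \tag{6}$$

We begin with (2). Its proof is the leave-one-out argument of [16, Theorem 1] with a penalty added.

**Lemma 7** *Inequality (2) holds. Moreover, $\lambda\,\mathbb E\|f_{D,\lambda}\|_H^2\le A_k(\lambda)+\mathcal N_k(\lambda)/n$.*

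**Proof:** Let $\mathbf K$ be the Gram matrix of $n'\ge n$ independent inputs. The map $S\mapsto\operatorname{tr}S(S+n\lambda)^{-1}$ is concave on positive operators. Jensen's inequality, applied to $S=\sum_ik(x_i,\cdot)\otimes k(x_i,\cdot)$, gives
$$\mathbb E\operatorname{tr}\mathbf K(\mathbf K+n\lambda)^{-1}\le\sum_i\frac{n'\mu_i}{n'\mu_i+n\lambda}\le\frac{n'}n\,\mathcal N_k(\lambda). \tag{7}$$

Take $n'=n+1$ samples. Let $g$ minimize $n\lambda\|f\|_H^2+\sum_{i\le n+1}(y_i-f(x_i))^2$, and let $g_i$ be the solution of (1) with the $i$th sample omitted. Let $\tau_i\in[0,1]$ be the diagonal entries of $\mathbf K(\mathbf K+n\lambda)^{-1}$. The leave-one-out identity states that $y_i-g(x_i)=(1-\tau_i)(y_i-g_i(x_i))$. The number $e_i:=|y_i-\widehat g_i(x_i)|$ is at most $2$ and at most $|y_i-g_i(x_i)|$, and therefore
$$e_i^2\le(1-\tau_i)^2e_i^2+2\tau_ie_i^2\le(y_i-g(x_i))^2+8\tau_i .$$
We sum over $i$, compare $g$ with a fixed $f\in H$, and take expectations. With (7), this gives $\mathbb E\,\mathcal R_P(\widehat f_{D,\lambda})\le\lambda\|f\|_H^2+\mathcal R_P(f)+8\mathcal N_k(\lambda)/n$, which implies (2).

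For the second claim, write $f_{D,\lambda}=f_1+f_2$, where $f_1$ and $f_2$ solve (1) for the labels $f_P^*(x_i)$ and $y_i-f_P^*(x_i)$, respectively. Comparing $f_1$ with a fixed $f\in H$ shows $\lambda\mathbb E\|f_1\|_H^2\le A_k(\lambda)$. Given the inputs, $f_2$ is centered, and the mean of $\|f_2\|_H^2$ is at most
$$\operatorname{tr}\mathbf K(\mathbf K+n\lambda)^{-2}\le(n\lambda)^{-1}\operatorname{tr}\mathbf K(\mathbf K+n\lambda)^{-1}.$$
Now (7) with $n'=n$ completes the proof. ∎

The next lemma arranges a sequence of low-rank kernels along one regularization path.

**Lemma 8** *Let $b\ge1$, and let $\kappa_0,\kappa_1,\dots$ be kernels such that both the rank of $\kappa_j$ and $\|\kappa_j\|_\infty$ are at most $b2^j$. Then $k:=\sum_jw_j\kappa_j$ converges uniformly, and for all $P$ and $j\ge0$ we have*
$$A_k(w_{j+1})\le A_{\kappa_j}(w_j),\qquad\mathcal N_k(w_{j+1})\le6b2^j.$$
*Moreover, its training validation SVM satisfies $\mathbb E\,\mathcal E_P(\widehat f_D)\le2A_{\kappa_j}(w_j)+C(b2^j+\ln n)/n$ with a universal constant $C$.*

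**Proof:** Since $w_{j+1}=w_j^2$, we have $A_k(w_{j+1})\le A_{w_j\kappa_j}(w_j^2)=A_{\kappa_j}(w_j)$. The terms with index at most $j$ have total rank at most $b2^{j+1}$, and $\sum_{i>j}2^iw_i\le2^{j+2}w_{j+1}$. This gives the uniform convergence and, by (6), the bound on $\mathcal N_k$.

By [12, Theorem 7.1], validation among $n$ clipped functions on $\lfloor n/2\rfloor$ independent samples has an expected excess risk of at most twice that of the best function plus $C\ln n/n$. For $j<n$ the last claim thus follows from (2). For $j\ge n$ it is trivial, because $\mathcal E_P(\widehat f_D)\le4$. ∎

The core of Theorem 1 is the following result. Note that $\tilde k$ does not depend on $P$ or $\lambda$.

**Theorem 9** *Let $k$ be totally bounded with $\|k\|_\infty\le1$, and let $N\ge1$ be an integer. Then there is a $d_k$-continuous kernel $\tilde k$ of rank at most $N$, with $\|\tilde k\|_\infty\le4$, such that for all $P$ and $\lambda\in(0,1]$ satisfying*
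$$N\ge1400\,h_k(\lambda)\big(1+\mathcal N_k(\lambda)\big) \tag{8}$$
*we have $T_k+\lambda\preceq3500\,(T_{\tilde k}+\lambda)$, and hence $A_{\tilde k}(\lambda)\le3500\,A_k(\lambda)$.*

**Proof:** Write $\Phi(x):=k(x,\cdot)$ and $J:=\lfloor N/200\rfloor$. We may assume $J\ge1$, since otherwise (8) never holds.

*Step 1: the kernel.* For $j\ge1$ put $\varepsilon_j:=\inf\{\varepsilon:\mathcal C_k(\varepsilon)\le2^j\}+2^{-j}$. Taking unions of nets, we find sets $Z_1\subset Z_2\subset\dots\subset X$ such that $Z_j$ is an $\varepsilon_j$-net with at most $4^j$ points. Let $E$ be the span of $\Phi(Z_J)$. We call $g\in E$ *sparse* if, for some $j\le J$, it is a linear combination of at most $2J/j$ elements of $\Phi(Z_j)$. The sparse vectors lie in at most $J16^J$ subspaces, each of dimension at most $2J\le N/16$.

An $N\times r$ standard Gaussian matrix has all singular values within $\sqrt r+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$, see [22, Corollary 5.35]. Take $t=\sqrt N/4$. Since $2J16^Je^{-N/32}<1$, a normalized Gaussian matrix provides a linear map $G:E\to\mathbb R^N$ with
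$$\tfrac12\|g\|_H\le|Gg|\le2\|g\|_H\quad\text{for all sparse }g. \tag{9}$$
Let $\chi_z(x)$, $z\in Z_J$, be proportional to $(2\varepsilon_J-d_k(x,z))_+$ and sum to one. We define
$$\psi(x):=\sum_{z\in Z_J}\chi_z(x)\,G\Phi(z),\qquad\tilde k(x,x'):=\langle\psi(x),\psi(x')\rangle .$$
This kernel is $d_k$-continuous and has rank at most $N$, and (9) gives $\|\tilde k\|_\infty\le4$.

*Step 2: discretization.* Fix $\nu=P_X$ and $\lambda$ with (8), and put $j:=\lceil h_k(\lambda)\rceil$ and $K:=\lfloor2\mathcal N_k(\lambda)\rfloor+1$. Then $\varepsilon_j\le2\sqrt\lambda$ and
$$3Kj\le12\,h_k(\lambda)\big(1+\mathcal N_k(\lambda)\big)\le2J.$$
Thus every combination of at most $3K$ elements of $\Phi(Z_j)$ is sparse.

Let $z(x)$ be a nearest point to $x$ in $Z_j$, with ties broken in a fixed order. If $\chi_z(x)>0$, then $d_k(z,z(x))\le3\varepsilon_j$. Differences of two elements of $\Phi(Z_J)$ are sparse, and so (9) yields
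$$\|\Phi(x)-\Phi(z(x))\|_H\le2\sqrt\lambda,\qquad|\psi(x)-G\Phi(z(x))|\le12\sqrt\lambda. \tag{10}$$

*Step 3: selection of $2K$ points.* The operator $\int\Phi\otimes\Phi\,d\nu$ on $H$ has the same non-zero eigenvalues as $T_k$. Let $F$ be spanned by its eigenvectors with eigenvalue larger than $\lambda$. Then $\dim F\le2\mathcal N_k(\lambda)\le K$ and
$$\int\operatorname{dist}^2(\Phi(x),F)\,d\nu(x)=\sum_{\mu_i\le\lambda}\mu_i\le2\lambda\mathcal N_k(\lambda)\le K\lambda.$$
By (10), the same integral with $\Phi(z(x))$ in place of $\Phi(x)$ is at most $10K\lambda$.

By [11, Theorem 1.1], for $r\ge K$ every matrix has at most $r$ columns such that projecting onto their span gives a squared Frobenius error of at most $\frac{r+1}{r+1-K}$ times that of the best rank-$K$ approximation. We apply this with $r=2K$ to the columns $\nu(\{x:z(x)=z\})^{1/2}\Phi(z)$, $z\in Z_j$. We obtain a set $S\subset Z_j$ of at most $2K$ points such that the component $\rho(x)$ of $\Phi(z(x))$ orthogonal to $\Phi(S)$ satisfies
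$$\int\|\rho(x)\|_H^2\,d\nu(x)\le20K\lambda .$$

*Step 4: sampling.* Fix $u\in L_2(\nu)$ of norm one and write
$$g:=\int u(x)\,\Phi(z(x))\,d\nu(x)=g_S+\int u\rho\,d\nu,$$
where $g_S$ lies in the span of $\Phi(S)$. The number $\zeta:=\int|u|\,\|\rho\|_H\,d\nu$ satisfies $\zeta^2\le20K\lambda$. If $\zeta=0$, put $g':=g$. Otherwise, draw $t_1,\dots,t_K$ independently from the $\nu$-density $|u|\,\|\rho\|_H/\zeta$ and put
$$g':=g_S+\frac1K\sum_{i=1}^KY_i,\qquad Y_i:=\zeta\operatorname{sign}(u(t_i))\frac{\rho(t_i)}{\|\rho(t_i)\|_H}.$$
Then $\mathbb Eg'=g$. The vectors $g'$ and $Y_i$ involve only the points of $S$ and the points $z(t_i)$, so they are sparse. As $\|Y_i\|_H=\zeta$, we have $|GY_i|\le2\zeta$, and hence
$$\mathbb E\big(4\|g-g'\|_H^2+|G(g-g')|^2\big)\le8\zeta^2/K\le160\lambda.$$
Some realization therefore has $\|g-g'\|_H\le7\sqrt\lambda$ and $|G(g-g')|\le13\sqrt\lambda$. Applying (9) to this $g'$ gives $\|g\|_H\le2|Gg|+33\sqrt\lambda$.

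Finally, $\langle u,T_ku\rangle=\|\int u\Phi\,d\nu\|_H^2$ and $\langle u,T_{\tilde k}u\rangle=|\int u\psi\,d\nu|^2$. With (10) we conclude that
$$\langle u,T_ku\rangle^{1/2}\le2\,\langle u,T_{\tilde k}u\rangle^{1/2}+59\sqrt\lambda .$$
The Cauchy–Schwarz inequality gives $T_k\preceq3485\,(T_{\tilde k}+\lambda)$, and the first claim follows. The second follows from (5), since inversion reverses the order of positive operators. ∎

**Proof of Theorem 1 and Corollary 2:** Let $\tilde k_{l,N}$ be the kernel that Theorem 9 assigns to $k_l$ and $N$. The kernels
$$\kappa_j:=\sum_{l:\ l^2\le2^j}\tilde k_{l,\lfloor2^j/l^2\rfloor}$$
satisfy the assumptions of Lemma 8 with $b=4$. Let $k:=\sum_jw_j\kappa_j$, which is continuous if all $k_l$ are.

Given $P_X$, $l$, and $\lambda$, put $\Theta:=h_{k_l}(\lambda)(1+\mathcal N_{k_l}(\lambda))$, and let $j$ be minimal with $2^j\ge2800\,l^2\Theta$. Then $N=\lfloor2^j/l^2\rfloor$ satisfies (8) for $k_l$. Moreover, $2^j\ge\log_2(1/\lambda)$, that is, $w_j\le\lambda$. Consequently,
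$$A_{\kappa_j}(w_j)\le A_{\tilde k_{l,N}}(\lambda)\le3500\,A_{k_l}(\lambda),\qquad2^j\le5600\,l^2\Theta .$$
Both assertions now follow from Lemma 8 with $\lambda':=w_{j+1}$. ∎

For the remaining proofs we recall some standard facts about function spaces on $X=[0,1]^d$. Let $\mathcal T_i$ be the space of real trigonometric polynomials of period $2$ and degree at most $2^i$ in each variable, and let $\|\cdot\|_2$ be the $L_2$-norm over a period. By periodic extension and dyadic decomposition, every $f\in B^s_{2,\infty}(X)$ with $s>d/2$ is a uniformly convergent sum
$$f=\sum_{i\ge0}f_i,\qquad f_i\in\mathcal T_i,\qquad\|f_i\|_2\le C2^{-is}\|f\|_{B^s_{2,\infty}}. \tag{11}$$

Next, let $\pi_Q$ be the $L_2(Q)$-projection onto the polynomials of degree less than $m$. For non-overlapping cubes $Q\subset X$ of side $\eta$ we have
$$\sum_Q\|f-\pi_Qf\|^2_{L_\infty(Q)}\le C\eta^{2m-d}\|f\|_{W^m}^2. \tag{12}$$
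This follows from the Bramble–Hilbert lemma (see [6] for fractional $m$), Sobolev's embedding, scaling, and the superadditivity of the squared seminorm.

**Proof of Theorem 4 i):** Tile $X$ by cubes of side $\eta$. The subspace of $H$ on which all $\pi_Q$ vanish has codimension at most $C\eta^{-d}$. By (12), its kernel $k''$ satisfies $\|k''\|_\infty\le C\eta^{2m-d}$. Choosing $\eta\asymp\lambda^{1/(2m)}$ in (6), we find for every marginal that
$$\mathcal N_k(\lambda)\le C\lambda^{-p},\qquad\lambda\in(0,1]. \tag{13}$$

Now decompose $f_P^*$ as in (11), and tile $X$ by cubes of side $2^{-i}$. Sobolev's inequality on each cube and Bernstein's inequality give $\sum_Q\|f_i\|_{L_\infty(Q)}^2\le C2^{id}\|f_i\|_2^2$. By (4), it follows that $\|f_i\|_{L_2(P_X)}\le C2^{-i(s-\gamma/2)}$. Bernstein's inequality also gives $\|f_i\|_H\le C2^{i(m-s)}$. Using $\sum_{i\le J}f_i$ with $2^{-J(2m-\gamma)}\asymp\lambda$, we obtain
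$$A_k(\lambda)\le C\big(\lambda2^{2J(m-s)}+2^{-J(2s-\gamma)}\big)\le C\lambda^\beta,\qquad\lambda\in(0,1]. \tag{14}$$
Inserting (13) and (14) into (2) proves the claim. ∎

**Proof of Theorem 6:** We use the theorem of Kashin, Garnaev, and Gluskin [13, 9]. It states that for $0<K\le L$ there is a subspace $E\subset\mathbb R^L$ of dimension at most $K$ with
$$\inf_{v\in E}\|u-v\|_\infty\le C\sqrt{\ln(eL/K)/K}\;|u|,\qquad u\in\mathbb R^L. \tag{15}$$
For $K<1$ this holds with $E=\{0\}$.

Let $\Gamma_i$ be the uniform grid of $2^{(i+3)d}$ points in a period. For $g\in\mathcal T_i$, Parseval's identity bounds the Euclidean norm of $g|_{\Gamma_i}$ by $C2^{id/2}\|g\|_2$. The discrete de la Vallée Poussin mean is a linear map $R_i:\mathbb R^{\Gamma_i}\to\mathcal T_{i+1}$ with $\|R_iu\|_\infty\le3^d\|u\|_\infty$ and $R_i(g|_{\Gamma_i})=g$ for $g\in\mathcal T_i$.

Let $E_{J,l}\subset\mathbb R^{\Gamma_{J+l}}$ satisfy (15) with $K=2^{Jd}/l^2$. We define subspaces of $C(X)$ by
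$$U_J:=\mathcal T_J+\sum_{l\ge1}R_{J+l}E_{J,l},\qquad V_J:=U_0+\dots+U_J .$$
They do not depend on $s$, and $\dim V_J\le C2^{Jd}$. Let $f=f_P^*$ be as in (11). We keep $f_0,\dots,f_J$ and approximate each $f_{J+l}$ by means of (15). This gives $v_J\in V_J$ with
$$\|f-v_J\|_\infty\le C2^{-Js}\sum_{l\ge1}l^{3/2}\,2^{-l(s-d/2)}\le C2^{-Js}. \tag{16}$$

By John's theorem, $V_J$ carries a Hilbert norm with $\|v\|_J\le\|v\|_\infty\le(\dim V_J)^{1/2}\|v\|_J$. Its reproducing kernel $\kappa'_J$ is continuous, and both its rank and $\|\kappa_J'\|_\infty$ are at most $C2^{Jd}$.

For *i)*, put $k:=\sum_J2^{-2Jm}\kappa'_J$. By (6), the eigenvalues with index beyond $C2^{Jd}$ sum to at most $C2^{J(d-2m)}$. Since they are decreasing, $\mu_i\le Ci^{-2m/d}$. With $v_{-1}:=0$, the formula for the RKHS norm of a sum of kernels and (16) yield
$$\|v_J\|_H^2\le\sum_{i=0}^J2^{2im}\|v_i-v_{i-1}\|_\infty^2\le C2^{2J(m-s)}.$$
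Choosing $2^{-2Jm}\asymp\lambda$ and using (16) again gives $A_k(\lambda)\le C\lambda^{s/m}$.

For *ii)*, apply Lemma 8 to $\kappa_j:=\kappa'_J$, where $J:=\lfloor j/d\rfloor$. By (16),
$$A_{\kappa_j}(w_j)\le w_j\|v_J\|_\infty^2+\|f-v_J\|_\infty^2\le C2^{-2js/d},$$
and $2^j\asymp n^{d/(2s+d)}$ gives the rate. Delaying this sequence by a number of indices depending only on $d$ preserves the rate and allows $b=1$. Adding it to the sequence from the proof of Theorem 1 then proves the last claim. ∎

## 4 Proofs of the Lower Bounds

We begin with the entropy factor. Here we write $\mathcal N_k^\nu$ to indicate the marginal.

**Proof of Theorem 3:** Put $K:=100B$, $\theta:=K/\ln L$, and $\Omega:=2\omega(1+K)+1$. We take $L_0$ so large that $\theta\le1/2$. It suffices to show $\Omega\ge\ln L/(2K)$. Suppose that, on the contrary, $\theta\Omega<1/2$.

Let $M_l(t)$ be the maximum of $\mathcal N_k^\nu(t)$ over the distributions $\nu$ on $Z_l$. It is continuous in $t>0$ and tends to zero as $t\to\infty$. Assume first that $\max\{M_1(t),M_2(t)\}=\Omega$ for some $t>0$. By symmetry, we may assume $M_1(t)\le\Omega=\mathcal N_k^{\nu_2}(t)$ for a distribution $\nu_2$ on $Z_2$.

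Write $\Phi(z):=k(z,\cdot)$. For $\nu$ on $Z_1$, consider $\Sigma_\nu:=\int\Phi\otimes\Phi\,d\nu$ on the span of $\Phi(Z_1)$. Following Kiefer and Wolfowitz [14], choose $\nu_1$ to maximize $\ln\det(\Sigma_\nu+t)$. Differentiating in the direction of a point mass gives
$$\big\langle\Phi(z),(\Sigma_{\nu_1}+t)^{-1}\Phi(z)\big\rangle\le\mathcal N_k^{\nu_1}(t)\le\Omega,\qquad z\in Z_1.$$
The span $F$ of the eigenvectors of $\Sigma_{\nu_1}$ with eigenvalue larger than $t$ therefore satisfies
$$\dim F\le2\Omega,\qquad\operatorname{dist}^2(\Phi(z),F)\le2t\Omega\quad(z\in Z_1). \tag{17}$$
If no such $t$ exists, then $M_1<\Omega$ everywhere. Letting the argument of $M_1$ tend to zero shows that the span of $\Phi(Z_1)$ has dimension at most $\Omega$. In this case (17) holds for this span and $t:=0$, and we let $\nu_2$ be any distribution on $Z_2$.

Now fix $z\in Z_1$ and a distribution $\nu$ on $Z_1$. Let $P$ have the marginal $\theta\nu+(1-\theta)\nu_2$ and the labels $y=\mathbf 1_z(x)$. The function $a^{-2}k_1(z,\cdot)$ fits these labels exactly, so $A_{k_1}(\lambda)\le\lambda/a^2=\theta/K$. Also, $\mathcal N_{k_1}(\lambda)\le\operatorname{tr}T_{k_1}/\lambda=K$.

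The parameter $\lambda'$ provided by the assumption thus satisfies
$$\mathcal N_k^{\nu_2}(\lambda')\le2\,\mathcal N_k^{P_X}(\lambda')\le2\omega(1+K)<\Omega,$$
where we used $P_X\ge\nu_2/2$. Hence $\lambda'>t$, and therefore
$$\inf_{g\in H}\Big(\frac t\theta\|g\|_H^2+\|g-\mathbf 1_z\|^2_{L_2(\nu)}\Big)\le\frac{A_k(\lambda')}\theta\le\frac1{100}.$$
The expression in brackets is convex in $g$ and affine in $\nu$, and $\nu$ ranges over a simplex. By the minimax theorem, there is a $g_z\in H$ with
$$\frac t\theta\|g_z\|_H^2+\max_{Z_1}|g_z-\mathbf 1_z|^2\le\frac1{64}.$$

Let $v_z$ be the orthogonal projection of $g_z$ onto $F$. By (17), we have $|v_z-g_z|^2\le2t\Omega\|g_z\|_H^2\le1/64$ on $Z_1$, and so $|v_z-\mathbf 1_z|\le1/4$ on $Z_1$.

We finish with a standard bound on the rank of a perturbed identity matrix, cf. [2]. In $\ell_\infty(Z_1)$, the $L$ vectors $v_z$ have norm at most $5/4$ and mutual distance at least $1/2$. They lie in a subspace of dimension at most $2\Omega$, so comparing volumes gives $L\le6^{2\Omega}$. This contradicts $\theta\Omega<1/2$. ∎

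From now on, $X=[0,1]^d$, $H=W^m(X)$, and $p=d/(2m)$. We consider distributions of the form
$$y=f^*(x)+\xi/2,\qquad\|f^*\|_\infty\le1/2,\qquad P_X\ge b_0\operatorname{vol}\ \text{ on a cube }Q_0, \tag{18}$$
where $b_0>0$ and $\xi$ is a uniform random sign independent of $x$. For these distributions, every function $f$ satisfies
$$|\widehat f-f^*|\ge\min\{|f-f^*|,1/2\}. \tag{19}$$

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[1/3,2/3]^d$. Let $\phi_Q$ be its copy rescaled to the cube $Q$. For $t\ge0$ and non-overlapping cubes $Q\subset X$ of side $\delta$, we have
$$\Big\|\sum_Q\alpha_Q\phi_Q\Big\|_{W^t}^2\le C_t\,\delta^{d-2t}\sum_Q\alpha_Q^2. \tag{20}$$
For integer $t$ this follows by differentiation, and otherwise by interpolation.

The first lemma treats all small regularization parameters simultaneously.

**Lemma 10** *There are $c>0$ and $n_0$, depending only on $H$, $Q_0$, and $b_0$, such that the following holds. If $P$ satisfies (18), $n\ge n_0$, and $\ln^3n\le\lambda_*^{-p}\le n/\ln^3n$, then with probability at least $3/4$,*
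$$\inf_{0<\lambda\le\lambda_*}\mathcal E_P(\widehat f_{D,\lambda})\ge c\,\lambda_*^{-p}/n .$$

**Proof:** *Step 1: a sampling inequality* of the type used in [17]. Let $R$ be an integer depending only on $H$, to be fixed below. Tile $Q_0$ by $N\asymp\lambda_*^{-p}$ *cells* of side $\delta=R\eta$, where $\lambda_*^{1/(2m)}\le\eta\le2\lambda_*^{1/(2m)}$. Tile the cells by cubes of side $\eta$, and these by *small cubes* of side $\eta/R'$. By Markov's inequality for polynomials, we can choose $R'=R'(m,d)$ such that every polynomial $\pi$ of degree less than $m$ satisfies $|\pi|\ge\frac12\|\pi\|_{L_\infty(Q)}$ on some small cube of each cube $Q$ of side $\eta$.

Since $n\eta^d\ge\ln^3n$, Chernoff's bound shows that with probability $1-o(1)$ every small cube contains at least $cn\eta^d$ inputs. We condition on such inputs. For $e\in H$, averaging over the inputs in the small cube that belongs to $\pi_Qe$ gives
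$$\|e\|^2_{L_\infty(Q)}\le C\|e-\pi_Qe\|^2_{L_\infty(Q)}+\frac C{n\eta^d}\sum_{x_i\in Q}e(x_i)^2 .$$
Write $\|e\|_D^2:=\frac1n\sum_ie(x_i)^2$. For $z\in[\delta/3,2\delta/3]^d$, let $z_l$ be the lower corner of the $l$th cell shifted by $z$. Summing and using (12), we obtain
$$\sum_{l=1}^Ne(z_l)^2\le C\big(\eta^{2m-d}\|e\|_H^2+\eta^{-d}\|e\|_D^2\big), \tag{21}$$
where $C$ may depend on $b_0$ but not on $R$. Accordingly, we allow $R$ to depend on $b_0$ as well.

*Step 2: the SVM reproduces bumps.* Let $\phi_l$ be the bump of the $l$th cell and $g:=\sum_l\alpha_l\phi_l$, so that $g(z_l)=\alpha_l$. The solution of (1) for the labels $g(x_i)$ is $g+e$, where $e=-\lambda(\Sigma_D+\lambda)^{-1}g$ and $\Sigma_D$ is the empirical covariance operator on $H$. Thus $\|e\|_H\le\|g\|_H$ and $\|e\|_D^2\le\lambda\|g\|_H^2$. For $\lambda\le\lambda_*\le\eta^{2m}$, inequalities (20) and (21) give $\sum_le(z_l)^2\le CR^{d-2m}|\alpha|^2$. We fix $R$ so that this is at most $|\alpha|^2/4$.

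At least $N/2$ cells contain at most $2n/N$ inputs. Put $r:=\lceil\ln^2n\rceil$. For large $n$, we can form at least $N/(4r)$ disjoint blocks of $r$ such cells.

Fix a block $I$. Let $W=W_\lambda$ be the $r\times n$ matrix that maps the labels to $(f_{D,\lambda}(z_l))_{l\in I}$, and let $V:=(\phi_l(x_i))_{i\le n,\,l\in I}$. We have just shown $\|WV-\operatorname{id}\|\le1/2$. Since $\|V\|^2\le2n/N$, it follows that $WW^\top\succeq N/(8n)$. Define
$$\Pi_\lambda:=W^\top(WW^\top)^{-1}W,\qquad u_\lambda:=2W^\top(WW^\top)^{-1}\big((f^*(z_l))_{l\in I}-W(f^*(x_i))_{i\le n}\big).$$
Here $\Pi_\lambda$ is an orthogonal projection of rank $r$. If $\xi$ denotes the vector of signs, then the error vector $\Delta_\lambda:=(f_{D,\lambda}(z_l)-f^*(z_l))_{l\in I}$ equals $\frac12W(\Pi_\lambda\xi-u_\lambda)$. As $\Pi_\lambda\xi-u_\lambda$ lies in the row space of $W$, we get
$$|\Delta_\lambda|^2\ge\frac N{32n}\,|\Pi_\lambda\xi-u_\lambda|^2. \tag{22}$$

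*Step 3: uniformity in $\lambda$.* By [18, Corollary 2.4], for a fixed orthogonal projection $\Pi$ of rank $r$ and a fixed vector $u$, the probability of $|\Pi\xi-u|<\sqrt r/2$ is at most $2e^{-cr}$.

The entries of $W_\lambda$ are rational functions of $\lambda$ of degree at most $n$, with the common denominator $\det(\mathbf K+n\lambda)$. Hence the entries of $\Pi_\lambda$ and $u_\lambda$ are rational of degree at most $Cn^2$, and they have no poles in $(0,\lambda_*]$. Cut this interval at all points where a non-constant entry takes a value in $n^{-2}\mathbb Z\cap[-2n,2n]$. This gives at most $Cn^7$ intervals, which do not depend on $\xi$.

On each interval, one of two cases occurs. Either some entry of $u_\lambda$ has modulus at least $2n$ throughout, and then $|\Pi_\lambda\xi-u_\lambda|\ge n$. Or all entries vary by at most $n^{-2}$, and then $\Pi_\lambda\xi-u_\lambda$ varies by at most $1$. Applying the small ball bound at one point of each interval, we find that
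$$\inf_{\lambda\le\lambda_*}|\Pi_\lambda\xi-u_\lambda|\ge\sqrt r/4$$
with probability at least $1-Cn^7e^{-cr}$.

*Step 4: clipping and integration.* On this event, (19) and (22) show for all $\lambda\le\lambda_*$ that
$$\sum_{l\in I}(\widehat f_{D,\lambda}-f^*)^2(z_l)\ge\min\Big\{|\Delta_\lambda|^2,\frac14\Big\}\ge\frac{rN}{512n},$$
where we used $rN/n\le C/\ln n$. We sum over the blocks. For each $z$, with probability $1-o(1)$ uniformly in $z$, we obtain
$$\inf_{\lambda\le\lambda_*}\sum_{l=1}^N(\widehat f_{D,\lambda}-f^*)^2(z_l)\ge\frac{N^2}{2048n}.$$
By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ this holds on at least half of $[\delta/3,2\delta/3]^d$. Integrating over $z$, and using (18) and $N\delta^d=\operatorname{vol}Q_0$, we conclude that $\mathcal E_P(\widehat f_{D,\lambda})\ge cN/n$ for all $\lambda\le\lambda_*$. ∎

For large regularization parameters, the norm of $f_{D,\lambda}$ is too small to resolve a narrow bump. Together with Lemma 10, this gives a bound for the whole path.

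**Lemma 11** *There are $c_1,c_2>0$, depending only on $H$, $Q_0$, and $b_0$, such that the following holds in the situation of Lemma 10. Suppose that $f^*=a\phi_Q$ on a cube $Q\subset X$ of side $\varepsilon$, where $a>0$, and that*
$$A_k(\lambda_*)+\lambda_*^{-p}/n\le c_1\lambda_*a^2\varepsilon^{d-2m}. \tag{23}$$
*Let $\nu_*(Q)$ be the infimum of $P_X(E)$ over all measurable $E\subset Q$ with $\operatorname{vol}E\ge c_1\varepsilon^d$. Then, with probability at least $1/2$,*
$$\mathcal E_D^*\ge c_2\min\big\{\lambda_*^{-p}/n,\ a^2\nu_*(Q)\big\}.$$

**Proof:** The polynomials of degree less than $m$ form a finite-dimensional space. This space is closed under convergence in measure on $[0,1]^d$ and does not contain $\phi$. Hence there is a $c_0\in(0,1)$ such that every such polynomial differs from $\phi$ by at least $2c_0$ on a set of volume at least $c_0$.

By Lemma 7, (13), (23), and Markov's inequality, we have $\|f_{D,\lambda_*}\|_H^2\le Cc_1a^2\varepsilon^{d-2m}$ with probability at least $3/4$. The norm $\|f_{D,\lambda}\|_H$ is non-increasing in $\lambda$, so the same bound then holds for all $\lambda\ge\lambda_*$. If $c_1\le c_0$ is small enough, (12) gives $|f_{D,\lambda}-\pi_Qf_{D,\lambda}|\le c_0a$ on $Q$. Thus $|f_{D,\lambda}-f^*|\ge c_0a$ on a subset of $Q$ of volume at least $c_0\varepsilon^d$.

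Since $a\le1/2$, inequality (19) yields $\mathcal E_P(\widehat f_{D,\lambda})\ge c_0^2a^2\nu_*(Q)$ for all $\lambda\ge\lambda_*$. Lemma 10 covers the remaining $\lambda$. ∎

**Proof of Theorem 4 ii):** Put $Q_j:=[2^{-j},2^{1-j}]^d$ for $j\geq1$ and
$$f^*:=\frac12\sum_{j\ge1}2^{-j(s-d/2)}\phi_{Q_j}.$$
By (20), the terms with $j>J$ have total $L_2$-norm at most $C2^{-Js}$, and the others have total $W^m$-norm at most $C2^{J(m-s)}$. Hence $f^*\in[L_2,W^m]_{s/m,\infty}=B^s_{2,\infty}(X)$.

Let $\lambda_*:=n^{-1/(\beta+p)}$, so that $\lambda_*^{-p}/n=\lambda_*^\beta$. For a small constant $t>0$, let $\varepsilon=2^{-j}$ be the largest power of two not exceeding $t\lambda_*^{1/(2m-\gamma)}$. For $\gamma<d$, let $P_X$ have density proportional to $|x|^{-\gamma}$. For $\gamma=d$, let $P_X$ be the average of the uniform distributions on $X$ and $Q_j$. With labels as in (18), both (4) and (18) hold with $Q_0=X$ and constants independent of $n$ and $t$. Moreover, $\nu_*(Q_j)\ge c\varepsilon^{d-\gamma}$.

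We apply Lemma 11 with $Q=Q_j$ and $a=\varepsilon^{s-d/2}/2$. By (14), the left side of (23) is at most $C\lambda_*^\beta$. Since $1-\beta=2(m-s)/(2m-\gamma)$, the right side is at least $\frac{c_1}4t^{-2(m-s)}\lambda_*^\beta$. So (23) holds once $t$ is fixed small enough. Finally, $a^2\nu_*(Q_j)\ge c\varepsilon^{2s-\gamma}\ge c\lambda_*^\beta$, and the claim follows. ∎

**Proof of Theorem 5:** For *i)*, choose an interior Lebesgue point of the density at which it has the value $K\ge1$. By assumption, $K$ can be taken arbitrarily large. For a constant $t\ge1$, define $\varepsilon$ and $\lambda_*$ by
$$\varepsilon^{2s+d}=t^{-p}K^{-1-p}n^{-1},\qquad\lambda_*=tK\varepsilon^{2m},$$
so that $\lambda_*^{-p}/n=K\varepsilon^{2s}$. Let $Q$ be the cube of side $\varepsilon$ centered at the chosen point, and put $f^*:=\varepsilon^{s-d/2}\phi_Q$. Then $\|f^*\|_{W^s}\le C$ by (20).

For large $n$ we can use the model (18). The Lebesgue point property gives $\nu(Q)\le2K\varepsilon^d$ and $\nu_*(Q)\ge c_1K\varepsilon^d/2$. In particular, $A_k(\lambda_*)\le\|f^*\|_{L_2(\nu)}^2\le2K\varepsilon^{2s}$, and so (23) holds for $t:=3/c_1$. With probability at least $1/2$, Lemma 11 now yields
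$$\mathcal E_D^*\ge cK\varepsilon^{2s}=c'K^{\frac{d(1-s/m)}{2s+d}}\,n^{-\frac{2s}{2s+d}},$$
where $c'$ does not depend on $K$. Since $s<m$, the claim follows by taking $K$ large.

For *ii)*, take $Q_0:=[0,\frac12]^d$, $Q:=[\frac12,1]^d$, $f^*:=\phi_Q/2$, and $\lambda_*:=t^{-1}n^{-1/(1+p)}$. Let $P_X$ spread the mass $t\lambda_*$ uniformly over $Q$ and the remaining mass uniformly over $Q_0$. Then $A_k(\lambda_*)\le t\lambda_*$ and $\lambda_*^{-p}/n=t^{1+p}\lambda_*$, so (23) holds for a small fixed $t$. Since $\nu_*(Q)=c_1t\lambda_*$, Lemma 11 gives $\mathcal E_D^*\ge cn^{-1/(1+p)}=cn^{-2m/(2m+d)}$ with probability at least $1/2$. ∎
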